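# The Resolution of MPM Segmentation with a Potts Prior at Low Contrast: Four Classes versus Five

Claude

*Autonomous unpublished manuscript*

This paper determines how well the maximizer of the posterior marginals (MPM) can segment a fixed image when the prior is the four-neighbor Potts model. The pixel values are independent, and the class densities are known members of an exponential family whose separation $\delta$ tends to zero. The resolution of a method is the number of errors it makes per unit of boundary length, beyond a small fixed fraction of the image. The best possible resolution has order $1/\delta$. We let the parameters of the prior depend on $\delta$, but not on the image or its size. With at most four classes they can be chosen so that MPM attains the order $1/\delta$, and the spatial interaction parameter must then tend to its critical value. With five or more classes the best resolution of MPM has order $1/\delta^2$. For any number of classes, the maximum *a posteriori* estimate can be tuned to come within a factor $\log^2(1/\delta)$ of the best possible order.

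## 1 INTRODUCTION

This paper is concerned with the number of pixels misclassified by a segmentation based on a Markov random field (MRF). Two estimates of the label field are in common use: the maximum *a posteriori* (MAP) estimate [1] and the maximizer of the posterior marginals (MPM) [2]. The second minimizes the expected number of misclassified pixels. For this reason Comer and Delp [3] based the EM/MPM algorithm on it, and they proved that the algorithm approximates the MPM estimate when its parameter estimates are accurate.

The optimality of MPM, however, assumes that the true label field is drawn from the prior. The experiments in [3] use a Potts prior with spatial interaction parameter $\beta=2.4$. A typical sample from this prior is almost entirely of one class, unlike the images which were segmented. It is also reported in [3] that the best $\beta$ changes little between images, and that a wide range of values performs about equally well. This leaves open whether MPM comes close to the least possible error on a given image, and how $\beta$ should be selected.

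Several related questions have been studied. Experiments show that MAP is sensitive to $\beta$ [4], and the suitability of the Potts prior has been disputed [5]. Optimal parameters for images drawn from the prior were identified in [6]. The effect of a first-order phase transition on parameter estimation was examined in [7] within the belief propagation approximation. For fixed images there is a minimax theory [8], and there are risk bounds for penalized estimates of the MAP type [9, 10, 11]. We know of no matching upper and lower bounds for the MPM estimate of a fixed image.

We obtain such bounds in the limit of low contrast, for known class densities and for prior parameters which do not depend on the image or its size. The answer depends on the number of classes $L$. If $L\le4$, MPM can be tuned to attain the best possible order of resolution. Any such tuning has $\beta\to\log(1+\sqrt L)$. If $L\ge5$, then for every $\beta$ and all class costs the resolution is at best of the order of the square of the optimal one. In that case MAP outperforms MPM in the number of misclassified pixels, which is the criterion that MPM was designed for.

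The cause is that the phase transition of the planar Potts model is continuous for $L\le4$ [12] and discontinuous for $L\ge5$ [13]. Just below a continuous transition, the posterior marginals average the data over a window which can be made as wide as we wish. When the transition is discontinuous, the prior either has short-range correlations or charges a fixed price per unit length of boundary. Neither is suitable at low contrast.

Section 2 gives the models and defines resolution. Section 3 reviews the facts about the Potts model which we use. Section 4 states the results, and the appendices contain the proofs.

## 2 IMAGE MODELS

Let $S$ be an $n\times n$ pixel lattice, and let $N=n^2$. The true label field $\mathbf x^*\in\{1,\ldots,L\}^S$, where $L\ge2$, is arbitrary and non-random.

### 2.1 Markov Random Field Model

Let $D(\mathbf x)$ be the number of horizontally or vertically adjacent pairs of pixels with different labels. As in [3], the prior is

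$$p(\mathbf x)\propto\exp\Big(-\beta D(\mathbf x)-\sum_{r\in S}\gamma_{x_r}\Big),\tag{1}$$

with $\beta\ge0$ and real class costs $\boldsymbol\gamma=(\gamma_1,\ldots,\gamma_L)$. We write $\beta_c=\log(1+\sqrt L)$.

### 2.2 Model for Observed Image

Fix an exponential family

$$f(y|\alpha)=\exp\big(\alpha\cdot T(y)-\psi(\alpha)\big)f(y|0),\qquad\alpha\in\mathbb R^d.$$

We assume that $\psi$ is finite near $0$, and that $T$ has mean zero and identity covariance when $\alpha=0$. Thus $\psi(\alpha)=|\alpha|^2/2+O(|\alpha|^3)$ and $\nabla\psi(\alpha)=\alpha+O(|\alpha|^2)$.

Fix distinct vectors $a_1,\ldots,a_L$ with $\sum_ka_k=0$. Class $k$ has density $f_k=f(\cdot|\delta a_k)$, and $\delta>0$ is called the contrast. The observations $Y_r$ are independent, with densities $f_{x_r^*}$. We put $T_r=T(Y_r)$.

The Gaussian model of [3], in which each class has its own mean and variance, corresponds to $T(y)=(y,(y^2-1)/\sqrt2)$. There the condition $\sum_ka_k=0$ is only a normalization of the gray scale.

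### 2.3 Resolution of a Segmentation Rule

The MAP estimate maximizes the posterior probability of $\mathbf x$. The MPM estimate maximizes the posterior probability of $x_s$ at each pixel $s$. Ties may be broken in any way. Let $\operatorname{err}$ be the number of misclassified pixels. Let $\operatorname{Per}(\mathbf x^*)=D(\mathbf x^*)+4n$ be the boundary length of the true image, including its frame.

For $\varepsilon>0$, the *resolution* $w_\varepsilon$ of a rule is the least $w\in[0,\infty]$ such that

$$E[\operatorname{err}]\le\varepsilon N+w\operatorname{Per}(\mathbf x^*)\qquad\text{for all }n\text{ and all }\mathbf x^*.\tag{2}$$

The rule may thus lose a band of width about $w$ along the boundaries, and a further fraction $\varepsilon$ of the image. We write $w_\varepsilon(\beta,\boldsymbol\gamma)$ for the resolution of the MPM estimate.

The symbols $E$ and $P$ always refer to the observations. The expectation under a measure $\nu$ on label fields is written $\nu[\cdot]$. Positive constants $c,C$ may depend on the family and on the $a_k$, and may change from line to line. Terms $o(1)$ refer to $\delta\to0$.

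## 3 OVERVIEW OF THE RANDOM-CLUSTER REPRESENTATION

### 3.1 Basic Properties

The material in this subsection is standard [14]. Let $\omega$ be a set of lattice edges, called open. Its connected components are called clusters, and $\leftrightarrow$ denotes connection by open edges. Put $\lambda=\log(e^\beta-1)$, so that $\beta_c$ corresponds to $\lambda_c=\frac12\log L$. The prior (1) is the $\mathbf x$-marginal of

$$\mu(\mathbf x,\omega)\propto e^{\lambda|\omega|-\sum_r\gamma_{x_r}}\,\mathbf 1\{\mathbf x\text{ is constant on each cluster}\}.$$

Given $\omega$, the clusters are labeled independently. A cluster $\mathcal C$ receives label $k$ with probability proportional to $e^{-\gamma_k|\mathcal C|}$.

To *tilt* a measure by a function is to multiply by that function and normalize. For $B\subseteq S$ let $\Lambda_B(\mathbf x)=\prod_{r\in B}f_{x_r}(Y_r)/f(Y_r|0)$. The posterior $\pi$ is $\mu$ tilted by $\Lambda_S$.

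When $\boldsymbol\gamma=0$, the $\omega$-marginal on a finite graph $H\subset\mathbb Z^2$ is the free random-cluster measure $\phi^0_H$. Identifying the boundary vertices gives the wired measure $\phi^1_H$. Both satisfy the FKG inequality, increase stochastically with $\lambda$, and dominate independent edges with odds $e^\lambda/L$. The free measure increases with $H$. Conditionally on the edges outside a box, the edges inside are dominated by the wired measure of the box.

Lattice distances are taken in the maximum norm. Let $Q(s,r)$ be the box with center $s$ and radius $r$, and let $Q_r=Q(0,r)$.

**Markov property.** Let $Q$ be a box, let $B=Q\cap S$, and let $\Delta$ be the set of pixels of $B$ joined to $\partial Q$. Tilt $\mu$ by any function of the labels outside $B$. Then, given $\Delta$ and the configuration off $B\setminus\Delta$, the configuration on $B\setminus\Delta$ follows the model $\mu$ of that graph. If the costs inside $B$ are zero, the edges in $B$ are dominated by $\phi^1_Q$. This is because fixing the labels on $\partial Q$ conditions a wired measure on a decreasing event.

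**Duality.** Two adjacent faces (unit squares) are dual-connected if their common edge is not open. The dual edges form a random-cluster model with parameter $2\lambda_c-\lambda$. The dual of the wired measure is free.

### 3.2 The Phase Transition

We use two published results.

**(F1)** Suppose that $\lambda<\lambda_c$ [15], or that $L\ge5$ and $\lambda=\lambda_c$ [13, Theorem 1.2]. Then there is $\kappa>0$ such that $\phi_H^0(0\leftrightarrow\partial Q_r)\le e^{-\kappa r}$ for all $H$ and $r$.

**(F2)** Suppose that $L\le4$. Let $\rho(r)=\phi^1_{Q_r}(0\leftrightarrow\partial Q_r)$, evaluated at $\lambda_c$. Then

$$\rho(R)\le CR^{-c},\qquad\rho(r)\le C(R/r)^{1/2-c}\rho(R)\qquad(1\le r\le R).\tag{3}$$

Moreover, for every large integer $\xi$ there is $\lambda(\xi)<\lambda_c$ at which

$$\phi^1_{Q_{2r}}(Q_r\leftrightarrow\partial Q_{2r})\le Ce^{-cr/\xi}\qquad(r\ge1),\tag{4}$$

$$\phi^0_{Q_\xi}(0\leftrightarrow z)\ge c\rho(\xi)^2\qquad(|z|\le\xi/8).\tag{5}$$

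These estimates come from [12] and [16, Theorem 1.4, Sections 2.2 and 2.4]. We take for $\lambda(\xi)$ the supremum of those $\lambda<\lambda_c$ at which the characteristic length of [16] is at most $\xi$. Inequalities in finite boxes pass to this limit from either side.

Inequality (4) is the exponential decay beyond the characteristic length. Inequality (5) follows from the one-arm, crossing and mixing estimates below that length, by joining two arms with a circuit. The exponent $1/2-c$ in (3) is the usual consequence of the two-arm lower bound $c(r/R)^{1-2c}$ [17], the FKG inequality, self-duality and quasi-multiplicativity.

## 4 RESOLUTION ANALYSIS

In this section $0<\varepsilon\le1/4$ is fixed, and the constants in upper bounds may depend on it.

### 4.1 The Best Possible Resolution

We first record a standard of comparison. Its proof, in Appendix A, uses known methods.

**Proposition 1** *For every $L$ and all sufficiently small $\delta$:*

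1. *Every rule has $w_\varepsilon\ge c/\delta$.*
2. *Some rule has $w_\varepsilon\le C/\delta$.*
3. *The MAP estimate with $\boldsymbol\gamma=0$ and a suitable $\beta$ of order $\delta\log^2(1/\delta)$ has $w_\varepsilon\le C\delta^{-1}\log^2(1/\delta)$.*

### 4.2 Analysis of the MPM Estimate

We present three theorems. They are proved in Appendices B, C and D.

#### 4.2.1 At most four classes

**Theorem 1** *Let $L\le4$ and $\gamma_k=\delta^2|a_k|^2/2$. For all sufficiently small $\delta$ there is $\beta<\beta_c$ such that $w_\varepsilon(\beta,\boldsymbol\gamma)\le C/\delta$.*

The value of $\beta$ is chosen so that the Potts model has correlation length of order $1/\delta$. The same value serves for every image. For $L=2$ the two costs are equal, so they can be omitted.

#### 4.2.2 The lower bound

**Theorem 2** *There is $\varepsilon_0>0$, depending only on the exponential family, such that the following holds for $\varepsilon\le\varepsilon_0$.*

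1. *If $L\ge5$, there are $c,\delta_0>0$ such that $w_\varepsilon(\beta,\boldsymbol\gamma)\ge c/\delta^2$ for all $\delta<\delta_0$, all $\beta\ge0$ and all $\boldsymbol\gamma\in\mathbb R^L$.*
2. *If $L\le4$ and $\tau>0$, the same bound holds for all $\beta$ with $|\beta-\beta_c|\ge\tau$ and all $\boldsymbol\gamma$, with $c$ and $\delta_0$ depending on $\tau$.*

The images on which MPM fails have side of order $1/\delta^2$. Each is either constant or a single large rectangle on a constant background.

#### 4.2.3 Large values of the interaction parameter

**Theorem 3** *For every $L$ there are $\beta_0,C,\delta_0$ such that $w_\varepsilon(\beta,0)\le C\beta/\delta^2$ for all $\beta\ge\beta_0$ and $\delta<\delta_0$.*

Combining these statements gives the main result. Here $\asymp$ denotes equality up to constant factors as $\delta\to0$.

**Corollary 1** *For fixed $\varepsilon\le\varepsilon_0$,*

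$$\inf_{\beta,\boldsymbol\gamma}w_\varepsilon(\beta,\boldsymbol\gamma)\asymp\begin{cases}\delta^{-1},&L\le4,\\ \delta^{-2},&L\ge5.\end{cases}$$

*If $L\le4$, every choice of parameters with $w_\varepsilon=o(\delta^{-2})$ has $\beta\to\beta_c$. For any $L$ and each fixed $\beta\ge\beta_0$, with $\beta_0>\beta_c$ as large as Theorem 3 requires, $w_\varepsilon(\beta,0)\asymp\delta^{-2}$.*

## 5 CONCLUSION

At low contrast, MPM with the prior (1) can be tuned to the best possible order of resolution exactly when there are at most four classes. All large fixed values of $\beta$ give the same order $1/\delta^2$, which agrees with the insensitivity to $\beta$ observed in [3]. For at most four classes there is a better choice close to $\beta_c$.

The results concern exact posterior marginals with known class densities, and parameters which do not vary with the image size. They do not address the running time of the Gibbs sampler. The constants have not been computed. For $L=5$ the correlation length at $\beta_c$ is a few thousand pixels [13], so the gap should be expected only at extremely low contrast. That length decreases rapidly as $L$ grows.

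## APPENDIX A: Proof of Proposition 1

Auxiliary symbols are local to each appendix.

*Part 1.* Take $n=\lfloor c/\delta\rfloor$ with $c$ small. By Pinsker's inequality, the laws of the observations under two different constant images are within $1/4$ in total variation. Hence $E[\operatorname{err}]\ge3N/8$ for one of them, and $w_\varepsilon\ge n/32$.

*Part 2.* Divide $S$ into blocks of side $m=\lceil K/\delta\rceil$, leaving at most $2mn$ pixels over. The *block test* assigns to a block the class $k$ for which $\delta a_k$ is nearest to the block average of $T_r$.

Call a block *regular* for a label field if one label occupies at least a fraction $1-\varepsilon'$ of it. For small $\varepsilon'$ and $\delta$, Chebyshev's inequality shows that the test finds this label with probability at least $1-C/K^2$.

A block containing fewer than $\varepsilon'm$ unequal adjacent pairs is regular. Indeed, it has a constant column and at least $(1-\varepsilon')m$ constant rows. Therefore

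$$E[\operatorname{err}]\le(\varepsilon'+C/K^2)N+mD(\mathbf x^*)/\varepsilon'+2mn.$$

Take $\varepsilon'$ small and $K$ large.

*Part 3.* We adapt the spectral argument of [9, 10]. Keep $m=\lceil K/\delta\rceil$. We may assume $n\ge m$, since otherwise $N\le m\operatorname{Per}(\mathbf x^*)$. Let $\hat{\mathbf x}$ be the MAP estimate, $z_r=T_r-ET_r$ and $d_r=a_{\hat x_r}-a_{x_r^*}$. Comparing $\hat{\mathbf x}$ with $\mathbf x^*$ gives

$$c\delta^2\operatorname{err}\le\delta\langle z,d\rangle+\beta\big(D(\mathbf x^*)-D(\hat{\mathbf x})\big).\tag{6}$$

The grid Laplacian $\nabla^T\nabla$ has orthonormal cosine eigenvectors indexed by $i\in\{0,\ldots,n-1\}^2$. The $i$th has eigenvalue at least $c|i|^2/n^2$ and increments at most $C|i|/n^2$. Let $\Pi$ project onto those with $|i|\le n/m$. Then $E\|\Pi z\|^2\le CN/m^2$, and

$$\delta\langle\Pi z,d\rangle\le\tfrac12c\delta^2\operatorname{err}+C\|\Pi z\|^2.$$

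Also $\langle z-\Pi z,d\rangle=\langle J,\nabla d\rangle$, where $J=\nabla(\nabla^T\nabla)^{-1}(z-\Pi z)$. For each edge $e$, the variable $J_e$ is a linear combination of the $z_r$. Its squared coefficients sum to at most $C\sum_{n/m<|i|<n}|i|^{-2}\le C\log m$. The $z_r$ are independent with bounded exponential moments, so $P(|J_e|>t)\le Ce^{-ct/\sqrt{\log m}}$.

For $t=\log^2(1/\delta)$ this gives $E(|J_e|-t)_+\le\delta^2$. Moreover,

$$\langle J,\nabla d\rangle\le C't\big(D(\hat{\mathbf x})+D(\mathbf x^*)\big)+C\sum_e(|J_e|-t)_+.$$

With $\beta=C'\delta t$, (6) yields $E[\operatorname{err}]\le C(K^{-2}+\delta)N+Ct\,D(\mathbf x^*)/\delta$. This completes the proof.

## APPENDIX B: Proof of Theorem 1

We condition on the observations far from a pixel, and then compute two moments of the difference of two unnormalized marginals. Moment expansions in a weak random field have been used for the critical Ising model in [18, 19].

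Let $\xi=\lceil K/\delta\rceil$ and $\lambda=\lambda(\xi)$, where $K\ge1$ is fixed. The constants $c,C$ do not depend on $K$. The terms $o(1)$ are uniform in the image, the pixel and the conditioning. Subtract a common constant from the costs, so that $\sum_k\gamma_k=0$.

**Step 1: the averaging kernel.** Put $\chi=\xi^2\rho(\xi)^2$ and $g(z)=\rho(\min(|z|,\xi))^2e^{-c|z|/\xi}$, with $\rho(0)=1$. For every $H$,

$$\phi^0_H(0\leftrightarrow z)\le Cg(z).\tag{7}$$

If $|z|\le8\xi$, a connection must leave two disjoint boxes of radius $\lfloor|z|/3\rfloor$, and (3) gives (7). If $|z|>8\xi$, it must leave the boxes of radius $\xi$ about $0$ and $z$. It must also cross the annulus of radii $\lfloor|z|/4\rfloor$ and $2\lfloor|z|/4\rfloor$, which is disjoint from these boxes. Then (4) gives (7).

Summation using (3) shows that

$$\sum_zg(z)\le C\chi,\quad\sum_z|z|g(z)\le C\xi\chi,\quad\sum_zg(z)^2\le C\chi^2/\xi^2,\quad\chi\ge c\xi.\tag{8}$$

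Call a pixel $s$ *good* if $Q(s,\xi)\subseteq S$ and

$$\sum_{r:\,x_r^*\ne x_s^*}g(r-s)\le c'\chi,$$

where $c'$ is a small constant. For each $z$, at most $2|z|D(\mathbf x^*)$ pixels $s$ have $x^*_{s+z}\ne x^*_s$. By (8), all but $C\xi\operatorname{Per}(\mathbf x^*)$ pixels are therefore good. It suffices to show that a good pixel is misclassified with probability at most $C/K^2+o(1)$.

**Step 2: localization.** Fix a good pixel $s$. Let $j=x_s^*$, $k\ne j$ and $v=a_j-a_k$. Let $Q$ be the box about $s$ of radius $2\lceil\xi\log^2(1/\delta)\rceil$, and define $B$ and $\Delta$ as in the Markov property.

Condition on the observations outside $B$. Let $\nu$ be the model which includes only the costs and observations outside $B$. Then $\pi(x_s=j)-\pi(x_s=k)$ has the sign of

$$U=L\,\nu\Big[\big(\mathbf 1\{x_s=j\}-\mathbf 1\{x_s=k\}\big)\Lambda_B\,e^{-\sum_{r\in B}\gamma_{x_r}}\Big].$$

Let $\mathcal C$ be the cluster of $s$ if $s\notin\Delta$, and the empty set otherwise. Put $G(r)=\nu(r\in\mathcal C)$. The Markov property, together with (4), (5) and (7), gives

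$$\nu\big(\Delta\cap Q(s,\xi)\ne\emptyset\big)\le Ce^{-c\log^2(1/\delta)},\qquad G(r)\le Cg(r-s),\qquad\sum_rG(r)\ge c\chi.\tag{9}$$

Let $m=\delta^{-1/2}$. Let $\mathcal H$ be the union of $\Delta$, of $\mathcal C$, and of the clusters in $B\setminus\Delta$ with more than $m$ pixels. We claim that

$$\nu\big(|\mathcal H|>\delta^{-2+c}\big)\le\exp(-\delta^{-1/2}).\tag{10}$$

Put $h=\lfloor\delta^{-1/4}/3\rfloor$. Discard $\mathcal C$ if it has at most $m$ pixels, and discard the $O(\delta^{-3/2})$ pixels within distance $h$ of $\partial Q$. Every remaining $r\in\mathcal H$ is joined to $\partial Q(r,h)$. Under $\phi_Q^1$, along a sublattice of spacing $2h+1$, these events are dominated by independent events of probability $\rho(h)\le C\delta^c$. Each sublattice has at least $\delta^{-3/2}$ points in $Q$. Hoeffding's inequality with deviation $\delta^{1/4}$, applied to each sublattice, proves (10).

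**Step 3: two moments.** Let $u$ be an independent uniform variable on $[0,1]$, and include it in $\nu$. Define

$$(\alpha_r,b_r)=\begin{cases}u(\delta a_j,\gamma_j)+(1-u)(\delta a_k,\gamma_k),&r\in\mathcal C,\\(\delta a_{x_r},\gamma_{x_r}),&r\in B\setminus\mathcal C,\end{cases}$$

and put

$$Z=\exp\sum_{r\in B}\big(\alpha_r\cdot T_r-\psi(\alpha_r)-b_r\big),\qquad V=\sum_{r\in\mathcal C}\big(\delta v\cdot(T_r-\nabla\psi(\alpha_r))-\gamma_j+\gamma_k\big).$$

Then $\partial_uZ=ZV$. The label of $\mathcal C$ is uniform and independent of the rest of the configuration. Integrating over $u$ therefore gives

$$U=W+U_0,\qquad W=\nu[ZV],\qquad|U_0|\le L\,\nu[Z\,\mathbf 1\{s\in\Delta\}].$$

Let primes denote an independent sample from $\nu$, and let $\alpha^*_r=\delta a_{x_r^*}$. Put

$$M=\sum_{r\in\mathcal C}(\delta v\cdot\alpha_r^*-\gamma_j+\gamma_k),\qquad J=\delta\sum_{r\in\mathcal C}v\cdot\alpha_r'.$$

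Define $M'$ and $J'$ by exchanging the two samples.

Tilting the law of the observations by $Z$, or by $ZZ'$, keeps them independent. It changes their parameters to $\alpha_r^*+\alpha_r$, or to $\alpha_r^*+\alpha_r+\alpha_r'$. Hence

$$E[ZV]=e^{\Psi_1}\big(M+O(\delta^3|\mathcal C|)\big),\tag{11}$$

$$E[ZVZ'V']=e^{\Psi_2}\Big\{\big(M+J+O(\delta^3|\mathcal C|)\big)\big(M'+J'+O(\delta^3|\mathcal C'|)\big)+O(\delta^2|\mathcal C\cap\mathcal C'|)\Big\}.\tag{12}$$

Here $e^{\Psi_1}=EZ$ and $e^{\Psi_2}=E[ZZ']$. Up to errors $O(\delta^3|B|)=o(1)$,

$$\Psi_1=\sum_{r\in B}(\alpha_r^*\cdot\alpha_r-b_r),\qquad\Psi_2=\Psi_1+\Psi_1'+\sum_{r\in B}\alpha_r\cdot\alpha_r'.$$

**Step 4: the error terms.** Outside the event in (10), the pixels of $\mathcal H$ contribute $O(\delta^c)$ to each of the last two sums. Condition on $\omega$ and on the primed sample. The remaining clusters contribute independent terms, which are centered because $\sum_ka_k=0$ and $\sum_k\gamma_k=0$. The squares of the bounds on these terms sum to at most $C\delta^4m|B|\le\delta^{7/5}$.

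By Hoeffding's inequality, $\Psi_1$ and $\Psi_2$ are thus $o(1)$ outside an event of probability $C\exp(-\delta^{-1/2})$. They are always $O(\delta^2|B|)=O(K^2\log^4(1/\delta))$. So, when averaging over $\nu$, we may replace $e^{\Psi_i}$ by $1+o(1)$, with an additive error smaller than any power of $\delta$. In particular, (9) gives $E|U_0|=o(\delta^2)$.

Next condition on $\omega'$, with $|\mathcal H'|\le\delta^{-2+c}$. Given also $\mathcal C$, the primed clusters outside $\mathcal H'$ contribute to $J$ a centered sum of variance at most $C\delta^4m|\mathcal C|$. By (8), (9) and the Cauchy–Schwarz inequality, the conditional mean of $|J|$ is at most

$$C\delta^2\Big(\sum_{r\in\mathcal H'}G(r)+\sqrt{m\chi}\Big)\le C\delta^2\Big(|\mathcal H'|^{1/2}\frac\chi\xi+\sqrt{m\chi}\Big)=o(\delta^2\chi).$$

Now $|M'|+|J'|\le C\delta^2|\mathcal C'|$, the set $\mathcal C'$ is determined by $\omega'$, and $\nu[|\mathcal C'|]\le C\chi$. Thus every product in (12) containing $J$ has mean $o(\delta^4\chi^2)$. The same is true for $J'$ by symmetry.

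Finally, the mean of $|\mathcal C\cap\mathcal C'|$ is $\sum_rG(r)^2\le C\chi^2/\xi^2$. Averaging (11) and (12) now gives

$$EW=\nu[M]+o(\delta^2\chi),\qquad\operatorname{Var}W\le\big(C/K^2+o(1)\big)\delta^4\chi^2.$$

**Step 5: the sign.** By the choice of costs, a pixel with $x_r^*=j$ contributes $\delta^2|v|^2/2$ to $M$. Any other pixel contributes at least $-C\delta^2$. Since $s$ is good, (9) gives $\nu[M]\ge c\delta^2\chi$ when $c'$ is small.

The inequalities of Chebyshev and Markov yield $P(U\le0)\le C/K^2+o(1)$. Sum over $k\ne j$ and take $K$ large. This completes the proof.

## APPENDIX C: Proof of Theorem 2

Fix $\lambda_-\le\lambda_c$ at which (F1) holds, with rate $\kappa$, and put $\lambda_+=2\lambda_c-\lambda_-$. All estimates below are uniform in $\boldsymbol\gamma$, and in $\lambda$ within the stated ranges.

### C.1 Two Lemmas

The first lemma carries small probabilities from the prior to the posterior.

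**Lemma 1** *Let $\nu$ depend only on the observations outside $B$, and let $\nu'$ be its tilt by $\Lambda_B$. Let $\mathcal E$ be a set of configurations, possibly depending on all the observations, such that $\nu(\mathcal E)\le\eta$ always. Then $E\nu'(\mathcal E)\le\eta^{1/2}e^{C\delta^2|B|}$.*

Proof: The Cauchy–Schwarz and Jensen inequalities give

$$\nu'(\mathcal E)\le\eta^{1/2}\,\nu[\Lambda_B^2]^{1/2}\,\nu[\Lambda_B^{-2}]^{1/2}.$$

For every $\mathbf x$ we have $E\Lambda_B(\mathbf x)^{\pm2}\le e^{C\delta^2|B|}$. A second use of the Cauchy–Schwarz inequality finishes the proof.

The second lemma deals with arbitrary costs. It uses the monotonicity of random-cluster models in external fields; compare [20].

**Lemma 2** *On any finite graph $H$, the $\omega$-marginal of $\mu$ dominates $\phi_H^0$. If $j$ is a class of largest cost and $\mathcal C_s$ is the cluster of $s$, then $\mu(x_s=j,\ \mathcal C_s=A)\le\phi_H^0(\mathcal C_s=A)$ for every $A$.*

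Proof: Normalize so that $\gamma_j=0$. The $\omega$-marginal is $\phi_H^0$ tilted by

$$F(\omega)=\prod_{\mathcal C}\frac1L\sum_ke^{-\gamma_k|\mathcal C|}.$$

Each factor is at least $1$. By Chebyshev's sum inequality, merging two clusters does not decrease $F$. The first claim follows from the FKG inequality. Next,

$$\mu(x_s=j,\ \mathcal C_s=A)=\frac1L\,\phi_H^0(\mathcal C_s=A)\,\frac{\phi^0_{H\setminus A}[F]}{\phi_H^0[F]}.$$

Conditioning $\phi^0_H$ on the absence of open edges meeting $A$ can only lower the mean of $F$. Thus the last ratio is at most $1$.

### C.2 The Disordered Case

Let $c_1=\kappa/100$. Suppose that $\lambda\le\lambda_-+c_1/n$, and that $\delta^2n$ is below a sufficiently small constant. Let $\mathbf x^*$ be constant, equal to a class $j$ of largest cost. We show that each pixel $s$ is misclassified with probability bounded away from zero.

A subgraph $H$ of $Q(s,2r)$ has at most $50r^2$ edges. Comparing with $\lambda_-$ gives, for $r\le n$,

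$$\phi^0_H\big(s\leftrightarrow\partial Q(s,r)\big)\le e^{50c_1r^2/n-\kappa r}\le e^{-\kappa r/2}.$$

Let $\mathcal E_r$ be the event that $x_s=j$ and that $s$ is joined to $\partial Q(s,r)$ but not to $\partial Q(s,2r)$. Tilt $\mu$ by the observations outside $Q(s,2r)$. By the Markov property and Lemma 2, the probability of $\mathcal E_r$ is then at most $e^{-\kappa r/2}$.

Let $R=\lfloor\delta^{-1/10}\rfloor$ and $B=S\cap Q(s,R)$, and let $\nu$ be $\mu$ tilted by $\Lambda_{S\setminus B}$. For $R\le r\le n$, Lemma 1 gives

$$E\nu(\mathcal E_r)\le e^{-\kappa r/4+C\delta^2r^2}\le e^{-\kappa r/8}.$$

Sum over $r=R,2R,4R,\ldots$. With probability $1-o(1)$ we obtain $\nu(x_s=j,\ s\leftrightarrow\partial Q(s,R))\le\delta^2$. Condition on observations outside $B$ for which this holds.

Let $k\ne j$ maximize $\nu(x_s=k)$. A cluster which does not reach $\partial Q(s,R)$ is no more likely to have label $j$ than label $k$. Hence

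$$u_0=\nu(x_s=j)-\nu(x_s=k)\le\delta^2,\qquad\nu(x_s=k)\ge1/(2L).$$

Write $\zeta=\mathbf 1\{x_s=j\}-\mathbf 1\{x_s=k\}$. The pixel is misclassified if $\nu[\zeta\Lambda_B]<0$. Taylor expansion gives

$$\nu[\zeta\Lambda_B]=u_0+Z+Z_1,\qquad Z=\delta\sum_{r\in B}\nu[\zeta a_{x_r}]\cdot(T_r-ET_r),$$

where $E|Z_1|\le C\delta^2|B|^2=o(\delta)$.

If $u_0\le-\sqrt\delta$, the total is negative with probability $1-o(1)$, since $E|Z|\le C\delta^{4/5}$.

Otherwise the coefficient $\nu[\zeta a_{x_s}]=\nu(x_s=k)(a_j-a_k)+u_0a_j$ has norm at least $c$. So $Z$ has standard deviation $\sigma\ge c\delta$. As a sum of independent centered terms it satisfies $EZ^4\le k_4\sigma^4$, where $k_4$ depends only on the family. Hölder's inequality gives $E[\max(-Z,0)]\ge\sigma/(2\sqrt{k_4})$. The Paley–Zygmund inequality then gives

$$P\big(Z\le-\sigma/(4\sqrt{k_4})\big)\ge1/(16k_4).$$

In both cases we conclude that

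$$E[\operatorname{err}]\ge\big(1/(16k_4)-o(1)\big)N.\tag{13}$$

### C.3 Order in the Prior

Now let $n=8m+1$, $S=Q_{4m}$ and $I=Q_m$. Let $\mathcal K$ be the cluster with the most pixels in $I$.

**Lemma 3** *There are $\theta,C_1>0$ with the following property. For each $0<\eta<\theta/200$ there are $R,c>0$ such that, if $n$ is large, $\lambda\ge\lambda_++C_1/n$, $A\subseteq I$ and $|A|\ge N/100$, then with $\mu$-probability at least $1-e^{-cn}$:*

1. *$|\mathcal K\cap A|\ge\theta|A|$;*
2. *at most $\eta N$ pixels of $I$ lie in other clusters of size greater than $R$.*

Proof: Consider the event that there is an open circuit $\Gamma$ around $I$ with two properties:

- at least $\theta|A|$ pixels of $A$ are joined to $\Gamma$;
- at most $\eta N$ pixels of $I$ are surrounded by dual circuits inside $\Gamma$ of diameter greater than $2R_1$.

For large $n$ this event implies the conclusion with $R=4R_1^2$, the cluster of $\Gamma$ being $\mathcal K$. The event is increasing, so by Lemma 2 we may work with $\phi_S^0$.

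Let $\mathcal D$ consist of the faces along the frame of $S$ and all faces dual-connected to them. Given $\mathcal D$, the dual model on the remaining faces is free, with parameter at most $\lambda_-$. Thus (F1) applies to it. It also applies to the dual of $\phi_S^1$.

*(a) The set $\mathcal D$ is small.* We use the steepness argument of [21]. Let $\mathcal E=\{|\mathcal D|\ge\eta_1N\}$, where $\eta_1$ is fixed in (b). This event is decreasing. Let $d(\omega)$ be the least number of edges which must be closed to bring it about. The function $|\omega|-d(\omega)$ is increasing, and $d=0$ on $\mathcal E$. By the FKG inequality,

$$\frac{\partial}{\partial\lambda}\log\phi^1_S(\mathcal E)=\frac{\operatorname{Cov}(|\omega|,\mathbf 1_{\mathcal E})}{\phi_S^1(\mathcal E)}\le-\phi_S^1[d].$$

After $d$ edges are closed, $\mathcal D$ is a union of at most $2d+4n$ of the original dual clusters. Choose $r$ with $e^{-\kappa r}\le\eta_1/2$. For $\lambda\ge\lambda_+$, on average at most $\eta_1N/2$ faces are dual-connected to distance $r$. Hence

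$$\eta_1N\le(2\phi_S^1[d]+4n)(2r+1)^2+\eta_1N/2,$$

and $\phi_S^1[d]\ge cN$ for large $n$. Integrate from $\lambda_+$, and use $\phi^0_S\le L^{4n}\phi_S^1$. For large $C_1$ this gives $\phi_S^0(\mathcal E)\le L^{4n}e^{-cC_1n}\le e^{-n}$.

*(b) The set $\mathcal D$ avoids $I$.* We use a minimal section argument, as in [22]. Suppose that $\mathcal E$ fails and that $\mathcal D$ contains a face of $I$. For some $i\in[2m,3m)$, at most $40\eta_1n$ edges of $\partial Q_i$ border $\mathcal D$. Open these edges.

In the new configuration $\mathcal D$ has no face in $Q_{2m}$, but some face of $I$ is still dual-connected to distance $m$. By (F1), such configurations have probability at most $Ne^{-\kappa m}$. Opening an edge reduces the weight by at most a factor $L$. The original event therefore has probability at most

$$Ne^{-\kappa m}\,L^{40\eta_1n}\,m\sum_{t\le40\eta_1n}\binom{3n}t\le e^{-\kappa m/2},$$

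provided that $\eta_1$ is small in terms of $\kappa$ and $L$, and $n$ is large.

When $\mathcal D$ has no face in $I$, the component of its complement containing the faces of $I$ is bounded by an open circuit $\Gamma$.

*(c) The interior of $\Gamma$.* Condition on such a $\mathcal D$. Go through the remaining faces $u$ in order, revealing the dual cluster of $u$ unless it is already known. At each step the unexplored dual model is free. By (F1), the radii can be bounded by independent variables $R_u\le n$ with $\Pr(R_u\ge r)\le e^{-\kappa r}$.

Say that $u$ *covers* the at most $4R_u^2$ pixels at distance less than $R_u$ from its center. A pixel surrounded by a dual circuit inside $\Gamma$ is covered by a face $u$ for which $2R_u$ is at least the diameter of that circuit. In particular, uncovered pixels of $I$ are joined to $\Gamma$.

Let $t=\kappa/8$ and $X_u=4R_u^2\mathbf 1\{R_u>R_1\}$. Since $R_u\le n$,

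$$e^{tX_u/n}\le1+(t/n)X_ue^{\kappa R_u/2}.$$

For large $R_1$ the right side has mean at most $e^{t\eta/(2n)}$. Thus $\sum_uX_u\le\eta N$ except with probability $e^{-t\eta n/2}$. This gives the second property of $\Gamma$.

A pixel $r$ is uncovered with probability at least

$$3\theta=\prod_u\big(1-e^{-\kappa|r-u|}\big)>0,$$

the product being over all faces of $\mathbb Z^2$. Consider the number of pixels of $A$ not covered by any $u$ with $R_u\le R_1$. It changes by at most $4R_1^2$ when one $R_u$ changes. By the bounded differences inequality, it is at least $2\theta|A|$ except with probability $e^{-cN}$. Removing the at most $\eta N\le\theta|A|$ pixels covered by the other faces gives the first property. This proves the lemma.

### C.4 The Ordered Case

Let $\lambda\ge\lambda_++C_1/n$. Fix $\eta$ small in terms of $\theta$, $L$ and the $a_k$. Suppose that $\delta n\to\infty$, and that $\delta^2n$ is below a sufficiently small constant.

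Each exceptional set below has prior probability at most $e^{-cn}$. By Lemma 1, its mean posterior probability is at most $e^{-cn/2+C\delta^2n^2}=o(1)$. This remains true when the set $A$ in Lemma 3 is chosen using the observations.

Let $F_A(k)$ be the fraction of $A$ with label $k$. If MPM assigns label $k$ to every pixel of $A$, then

$$\pi[F_A(k)]\ge1/L.\tag{14}$$

Put $h=\max_k\gamma_k-\min_k\gamma_k$.

**Case 1: $hn\ge1$.** Let $\mathbf x^*$ be constant, equal to a class $j$ of largest cost. A cluster $\mathcal C$ receives label $j$ with probability at most $\min(1/L,e^{-h|\mathcal C|})$. Apply Lemma 3, and apply Hoeffding's inequality to the clusters of size at most $R$. Outside an exceptional set,

$$F_A(j)\le(1-\theta)/L+101\eta\le1/L-\theta/(2L).$$

Take for $A$ the set of pixels of $I$ to which MPM assigns $j$. By (14), $|A|<N/100$ with probability $1-o(1)$. Since $|I|\ge N/16$,

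$$E[\operatorname{err}]\ge\big(1/100-o(1)\big)N.\tag{15}$$

**Case 2: $hn<1$.** Clusters of size at most $R$ now have labels which are uniform up to $o(1)$. Let $x_{\mathcal K}$ be the label of $\mathcal K$, and let $\theta_A=|\mathcal K\cap A|/|A|$. Outside an exceptional set, $\theta_A\ge\theta$ and

$$\big|F_A(k)-\theta_A\mathbf 1\{x_{\mathcal K}=k\}-(1-\theta_A)/L\big|\le102\eta\qquad\text{for all }k.\tag{16}$$

Since $\sum_ka_k=0$, we can number the classes so that $a_1\cdot a_2<0$. Then $v=a_1-a_2$ satisfies $v\cdot a_1>0>v\cdot a_2$.

Divide $I$ into three consecutive vertical strips $I_1,I_0,I_2$, each with at least $N/50$ pixels. Consider two images with background class 1. In the first, class 2 occupies $I_2$. In the second, it occupies $I_0\cup I_2$. Say that MPM *succeeds* if, for $i=1,2$, it assigns label $i$ to at least half of $I_i$. Failure entails at least $N/100$ errors.

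Define

$$t(\mathbf x)=\frac1{|I_0|}\sum_{r\in I_0}v\cdot a_{x_r},\qquad c_2=\frac\theta2\min(v\cdot a_1,-v\cdot a_2),\qquad\mathcal G_\pm=\{\pm t\ge c_2\}.$$

Both sets are nonempty. By (16) with $A=I_0$, outside an exceptional set, $x_{\mathcal K}=1$ implies $\mathcal G_+$ and $x_{\mathcal K}=2$ implies $\mathcal G_-$.

Suppose that MPM succeeds. Apply (14) and (16) to the correctly labeled part of $I_i$. Except for observations of probability $o(1)$, this gives $\pi(x_{\mathcal K}=i)\ge\theta/(2L)$ for $i=1,2$. Consequently,

$$|\Phi|\le\log(3L/\theta),\qquad\text{where }\Phi=\log\big(\pi(\mathcal G_+)/\pi(\mathcal G_-)\big).\tag{17}$$

We show that (17) is unlikely for one of the two images. Let $\mathcal G=\mathcal G_\pm$. Let $\bar a_r$ be the mean of $a_{x_r}$ given $\mathcal G$ and all observations except $Y_r$. As a function of $Y_r$,

$$\log\mu[\Lambda_S\mathbf 1_{\mathcal G}]=\text{constant}+\delta\,\bar a_r\cdot T_r+O\big(\delta^2(1+|T_r|^2)\big).\tag{18}$$

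The Efron–Stein inequality therefore gives $\operatorname{Var}\Phi\le C\delta^2N$ under either image.

Interpolate between the images by giving each $Y_r$, $r\in I_0$, the density $uf_1+(1-u)f_2$. We have

$$\int(f_1-f_2)T=\delta v+O(\delta^2),\qquad\int|f_1-f_2|(1+|T|^2)=O(\delta).$$

Also, $\bar a_r$ differs from $\pi[a_{x_r}|\mathcal G]$ by at most $C\delta(1+|T_r|)$. Hence (18) yields

$$\frac{d}{du}E\Phi=\delta^2|I_0|\,E\big(\pi[t|\mathcal G_+]-\pi[t|\mathcal G_-]\big)+O(\delta^3N)\ge c\delta^2N.$$

So $|E\Phi|\ge c\delta^2N/2$ for one of the two images. Since $\delta^2N\to\infty$, Chebyshev's inequality shows that (17) then has probability $o(1)$. Thus (15) holds for that image.

### C.5 Completion of the Proof

Let $\varepsilon_0=\min(1/400,\,1/(64k_4))$ and $n_1=\lfloor c_0/\delta^2\rfloor$. Let $n_2$ be the least integer congruent to $1$ modulo $8$ with $n_2\ge C_1n_1/c_1$. None of the preceding constants depends on $c_0$. We can therefore choose $c_0$ so small that C.2 applies to $n_1$ and C.4 applies to $n_2$.

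If $\lambda\le\lambda_-+c_1/n_1$, use (13). If $\lambda\ge\lambda_++c_1/n_1$, use (15). In either case, for small $\delta$, there is an image with $n\ge c/\delta^2$, $\operatorname{Per}(\mathbf x^*)\le6n$ and $E[\operatorname{err}]\ge2\varepsilon_0N$. By (2), $w_\varepsilon\ge\varepsilon_0n/6$.

For $L\ge5$ take $\lambda_-=\lambda_+=\lambda_c$, so that the two cases cover every $\beta$. For $L\le4$ take $\lambda_-<\lambda_c$ so close to $\lambda_c$ that, for small $\delta$, they cover every $\beta$ with $|\beta-\beta_c|\ge\tau$. This completes the proof.

## APPENDIX D: Proof of Theorem 3

We use the testing method for posterior concentration [23], with the blocks and block test of Appendix A. The constants are chosen in this order: $\varepsilon'\le\varepsilon/13$ small, $K$ large, $\eta$ small, and $\beta_0\ge1$ large.

We may assume that $\operatorname{Per}(\mathbf x^*)\le\eta\delta^2N/\beta$, since otherwise (2) holds with $w=\beta/(\eta\delta^2)$. Then $n\ge4/(\eta\delta^2)$. The number of blocks is $M\sim\delta^2N/K^2\to\infty$, and $o(N)$ pixels are left over.

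Call a block *pure* if $\mathbf x^*$ is constant on it. At most $\varepsilon'M$ blocks are not pure. Let $\mathcal A$ be the event that the block test agrees with $\mathbf x^*$ on all but $\varepsilon'M$ of the pure blocks. Then $P(\mathcal A)\to1$.

**The numerator.** Call $\mathbf x$ *far* if it differs from $\mathbf x^*$ at more than $6\varepsilon'N$ pixels. A far label field has either more than $\varepsilon'M$ irregular blocks, or more than $2\varepsilon'M$ pure blocks which are regular with a wrong label.

In the second case, suppose that the observations were generated from $\mathbf x$. Then $\mathcal A$ would require at least $\varepsilon'M$ tests to fail. This has probability at most $2^M(C/K^2)^{\varepsilon'M}\le e^{-M}$.

For the first case, recall that $\omega$ dominates independent edges with odds $e^\lambda/L$. For $\beta\ge\beta_0$, the Peierls bound shows that two given pixels of a block are joined inside it by these edges with probability at least $1-\eta$, whatever the block size. So the blocks independently contain a cluster of relative size at least $1-\varepsilon'$, each with probability at least $1-\eta/\varepsilon'$. Label fields of the first kind therefore have prior probability at most $2^M(\eta/\varepsilon')^{\varepsilon'M}\le e^{-M}$.

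A change of measure now gives

$$E\Big[\mathbf 1_{\mathcal A}\sum_{\mathbf x\text{ far}}p(\mathbf x)\frac{\Lambda_S(\mathbf x)}{\Lambda_S(\mathbf x^*)}\Big]\le2e^{-M}.\tag{19}$$

**The denominator.** Let $\mathcal F$ be the event that $\mathbf x=\mathbf x^*$ on the frame and at both ends of every unequal adjacent pair of $\mathbf x^*$. Then

$$p(\mathcal F)\ge(Le^{4\beta})^{-2\operatorname{Per}(\mathbf x^*)}\ge e^{-C\eta\delta^2N}.$$

Given $\mathcal F$, each component of the remaining pixels is bordered only by its own true label. The Peierls bound therefore gives $p(x_r\ne x_r^*|\mathcal F)\le\eta$. By Jensen's inequality,

$$\log\sum_{\mathbf x}p(\mathbf x)\frac{\Lambda_S(\mathbf x)}{\Lambda_S(\mathbf x^*)}\ge\log p(\mathcal F)+\sum_{r,k}p(x_r=k|\mathcal F)\log\frac{f_k(Y_r)}{f_{x_r^*}(Y_r)}.$$

The last sum has mean at least $-C\eta\delta^2N$ and variance at most $C\delta^2N$. If $\eta K^2$ is small, the left side exceeds $-M/2$ with probability $1-o(1)$.

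Together with (19), this shows that $E\pi(\mathbf x\text{ is far})=o(1)$. A pixel misclassified by MPM has $\pi(x_s\ne x_s^*)\ge1/2$. Hence $E[\operatorname{err}]\le(12\varepsilon'+o(1))N\le\varepsilon N$. This completes the proof.
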